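\documentclass[twocolumn]{autart}

\usepackage{amsmath,amssymb}

\newcommand{\ve}[1]{{\boldsymbol{#1}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ric}{\operatorname{Ric}}
\newcommand{\ex}{\mathbb{E}}

\begin{document}

\begin{frontmatter}

\title{A short derivation of the optimal constant controller/observer gains of discounted-cost LQG systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Linear systems, discounted cost, LQG, completion of squares, duality, Riccati equation.
\end{keyword}

\begin{abstract}
Bijl and Sch\"on gave the constant controller and observer gains that minimize an exponentially discounted linear-quadratic-Gaussian (LQG) cost, for a plant that is stabilizable and detectable after a shift by the discount exponent. We give a short, self-contained proof of their theorem. One deterministic completion of squares is applied to the columns of the closed-loop transition matrix and then to its rows. This writes the cost of any finite-order, strictly proper, linear time-invariant controller as the claimed minimum plus the integral of two squares, and both squares vanish for the proposed gains. No Lyapunov equations, convexity or closed-loop stability are needed. An example shows that the restriction to time-invariant controllers cannot be dropped.
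\end{abstract}

\end{frontmatter}

\section{Introduction}

We study a plant with state $\ve{x}$, input $\ve{u}$ and output $\ve{y}$, governed by\footnote{Equations driven by white noise are meant in the It\^o sense.}
\begin{subequations}\label{eq:plant}
\begin{align}
\dot{\ve{x}} &= A\ve{x} + B\ve{u} + \ve{v},\\
\ve{y} &= C\ve{x} + D\ve{u} + \ve{w}.
\end{align}
\end{subequations}
The Gaussian white noises $\ve{v}$ and $\ve{w}$ have intensities $V \geq 0$ and $W > 0$. The Gaussian initial state $\ve{x}_0$ has mean $\ve{\mu}_0$, second moment $\Sigma_0$ and covariance $P_0 = \Sigma_0 - \ve{\mu}_0\ve{\mu}_0^\top$. As usual, $\ve{v}$, $\ve{w}$ and $\ve{x}_0$ are independent. Given weights $Q \geq 0$ and $R > 0$ and a real exponent $\alpha$, the expected cost is
\begin{equation}\label{eq:cost}
J(T) = \ex \int_0^T e^{2\alpha t}\left(\ve{x}^\top Q\ve{x} + \ve{u}^\top R\ve{u}\right) dt,
\end{equation}
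and $J = \lim_{T\to\infty} J(T) \in [0,\infty]$. We write $A_\alpha = A + \alpha I$.

Bijl and Sch\"on~\cite[Theorem~5]{BS} gave the constant controller and observer gains that minimize $J$ when $\alpha < 0$, $(A_\alpha,B)$ is stabilizable and $(A_\alpha,C)$ is detectable. Our contribution is a short proof of their theorem. It compares their controller with every controller of the form
\begin{equation}\label{eq:controller}
\dot{\ve{z}} = A_c\ve{z} + K(\ve{y} - D\ve{u}), \qquad \ve{u} = -F\ve{z},
\end{equation}
where $\ve{z}$ has any finite dimension, $A_c$, $K$ and $F$ are constant, and $\ve{z}(0) = \ve{z}_0$ is deterministic. The controller need not be stabilizing. The optimization in~\cite{BS} is over the subclass with $A_c = A - BF - KC$ and $\ve{z}_0 = \ve{\mu}_0$.

\section{Related work}

The shift from $A$ to $A_\alpha$ goes back to Anderson and Moore~\cite{AM}, who treated the case of a known state. For output feedback, the classical separation principle (see~\cite[Chapter~5]{KS} and~\cite{GL}) leads to the Kalman--Bucy filter~\cite{KB}. Its gain varies with time, and a discounted cost depends on this transient. The principle therefore does not identify the best constant gain.

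That question was addressed in~\cite{BS}, which contains the only proof of the discounted theorem that we know of. It takes a cost formula from~\cite{BWSV}, expands it using three coupled Lyapunov equations, and optimizes the observer gain with the controller gain fixed. It then changes coordinates, does the reverse, and appeals to convexity. This last step is a gap, because the cost is not jointly convex and two gains can each be optimal for the other without being optimal together. Section~\ref{s:main} has an example. Suboptimal stationary points are also known in related problems~\cite{ZTL,Duan26}. For the undiscounted cost over all stabilizing full-order controllers, suboptimal local minima were only recently ruled out, by means of the Youla parameterization~\cite{ZT}.

The ideas that we use are classical. Turning estimation into a regulator problem by transposition is due to Kalman and Bucy~\cite{KB}. Splitting off a regulator cost first and a dual cost second is the plan of the $H_2$ solution of Doyle, Glover, Khargonekar and Francis~\cite{DGKF} and of Trentelman, Stoorvogel and Hautus~\cite[Chapter~11]{TSH}. These are the arguments closest to ours. They concern internally stabilizing controllers and zero initial conditions. That closed-loop responses obey one linear equation from the left and one from the right is the basis of system level synthesis~\cite{WMD}. A correspondence between random initial states and LQG noise appears, in discrete time, in~\cite{Duan22}.

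What we add is a way to carry out this plan for the discounted cost directly on one matrix exponential. It covers a nonzero initial mean and unstable closed loops in the same calculation, and it quotes no theorem on filtering, separation or $H_2$ control.

\section{Two known theorems}

We need two textbook facts. Their proofs are included to make the paper self-contained. The first is the second-moment formula for linear systems~\cite[Chapter~1]{KS}.

\begin{thm}\label{th:moment}
Let $\dot{\ve{x}} = A\ve{x} + \ve{v}$, where $\ve{v}$ is white noise of intensity $V$, and $\ve{x}(0)$ is independent of $\ve{v}$ with second moment $\Sigma_0$. Then
\begin{equation*}
\ex[\ve{x}(t)\ve{x}(t)^\top] = e^{At}\Sigma_0 e^{A^\top t} + \int_0^t e^{As}Ve^{A^\top s}\,ds.
\end{equation*}
\end{thm}
\begin{pf}
Apply the It\^o isometry to the variation-of-constants formula.
\end{pf}

The second is the completion of squares for the deterministic regulator; see~\cite{Kalman} and~\cite[Chapter~10]{TSH}. For a vector or matrix $M$ we write $\|M\|_S^2 = \tr(M^\top SM)$, omitting $S$ when $S = I$.

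\begin{thm}\label{th:square}
Let $(A,B)$ be stabilizable, $Q \geq 0$ and $R > 0$. Then the equation
\begin{equation*}
\ric(X) := A^\top X + XA + Q - XBR^{-1}B^\top X = 0
\end{equation*}
has a smallest positive semidefinite solution $X$. Every vector- or matrix-valued trajectory of $\dot{x} = Ax + Bu$ with continuous $u$ satisfies, as an equality in $[0,\infty]$,
\begin{multline}\label{eq:square}
\int_0^\infty \left(\|x\|_Q^2 + \|u\|_R^2\right) dt \\
= \|x(0)\|_X^2 + \int_0^\infty \|u + R^{-1}B^\top Xx\|_R^2\,dt.
\end{multline}
\end{thm}
\begin{pf}
By summing over columns, it suffices to treat vectors. If $S(t)$ is symmetric and $\dot{S} + \ric(S) = 0$, then differentiating $x^\top Sx$ and integrating gives
\begin{multline}\label{eq:finite}
\int_0^T \left(\|x\|_Q^2 + \|u\|_R^2\right) dt + \|x(T)\|_{S(T)}^2 \\
= \|x(0)\|_{S(0)}^2 + \int_0^T \|u + R^{-1}B^\top Sx\|_R^2\,dt.
\end{multline}
Let $\dot{\Pi} = \ric(\Pi)$ with $\Pi(0) = 0$. The choice $S(t) = \Pi(T-t)$ shows that $\|x(0)\|_{\Pi(T)}^2$ is the least cost on $[0,T]$. So $\Pi$ is nondecreasing, and it is bounded by the cost of a stabilizing feedback. It therefore exists for all time and tends to an equilibrium $X \geq 0$, and every trajectory costs at least $\|x(0)\|_X^2$ on $[0,\infty)$. For any solution $X' \geq 0$, the feedback $u = -R^{-1}B^\top X'x$ costs at most $\|x(0)\|_{X'}^2$ by~\eqref{eq:finite}. Hence $X \leq X'$.

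Now take $S = X$ in~\eqref{eq:finite} and let $T \to \infty$. If the cost is infinite, both sides of~\eqref{eq:square} are infinite. If it is finite, then $\|x(T)\|_X^2$ is at most the cost on $[T,\infty)$, which tends to zero.
\end{pf}

\section{Minimizing the discounted cost}\label{s:main}

We now state and prove the theorem of~\cite{BS}. Its wording is compared with the original after the proof.

\begin{thm}\label{th:main}
In system~\eqref{eq:plant}, let $(A_\alpha,B)$ be stabilizable and $(A_\alpha,C)$ detectable.

(a) Let $\alpha < 0$, and put $\lambda = -2\alpha$ and $V_\alpha = V + \lambda P_0$. The equations
\begin{align}
A_\alpha^\top X_\alpha + X_\alpha A_\alpha + Q &= X_\alpha BR^{-1}B^\top X_\alpha, \label{eq:X}\\
A_\alpha E_\alpha + E_\alpha A_\alpha^\top + V_\alpha &= E_\alpha C^\top W^{-1}CE_\alpha \label{eq:E}
\end{align}
have smallest positive semidefinite solutions $X_\alpha$ and $E_\alpha$. Set $F_\alpha = R^{-1}B^\top X_\alpha$ and $K_\alpha = E_\alpha C^\top W^{-1}$. Among all controllers~\eqref{eq:controller}, the cost $J$ is minimized by $\ve{u} = -F_\alpha\hat{\ve{x}}$, where $\hat{\ve{x}}(0) = \ve{\mu}_0$ and
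\begin{equation}\label{eq:observer}
\dot{\hat{\ve{x}}} = A\hat{\ve{x}} + B\ve{u} + K_\alpha(\ve{y} - C\hat{\ve{x}} - D\ve{u}).
\end{equation}
The minimum is
\begin{subequations}
\begin{align}
J^* &= \tfrac{1}{\lambda}\tr(X_\alpha V + E_\alpha F_\alpha^\top RF_\alpha) + \tr(X_\alpha\Sigma_0) \label{eq:J1}\\
&= \tfrac{1}{\lambda}\tr(X_\alpha K_\alpha WK_\alpha^\top + E_\alpha Q) + \ve{\mu}_0^\top X_\alpha\ve{\mu}_0. \label{eq:J2}
\end{align}
\end{subequations}

(b) Let $\alpha \geq 0$. Then every controller~\eqref{eq:controller} has $J(T) \to \infty$, unless the noise affects neither $Q\ve{x}$ nor $\ve{u}$. This exception can occur only if $Qe^{At}V = 0$ for all $t \geq 0$.
\end{thm}

\begin{pf}
Fix any controller~\eqref{eq:controller}. The joint state $(\ve{x},\ve{z})$ has system matrix and initial mean
\begin{equation*}
\tilde{A} = \begin{bmatrix} A & -BF \\ KC & A_c \end{bmatrix}, \qquad
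\tilde{\ve{\mu}}_0 = \begin{bmatrix} \ve{\mu}_0 \\ \ve{z}_0 \end{bmatrix}.
\end{equation*}
Its initial covariance is $\diag(P_0,0)$, its noise intensity is $\tilde{V} = \diag(V,KWK^\top)$, and its weight in the cost is $\tilde{Q} = \diag(Q,F^\top RF)$.

(a) Theorem~\ref{th:square} applies to the data $(A_\alpha,B,Q,R)$ and to the dual data $(A_\alpha^\top,C^\top,V_\alpha,W)$. It provides $X_\alpha$ and $E_\alpha$, with respective feedback gains $F_\alpha$ and $K_\alpha^\top$.

Insert Theorem~\ref{th:moment} for the joint state into~\eqref{eq:cost}. The integrand is nonnegative, so we may exchange the two integrals. Since $\int_s^\infty e^{-\lambda t}dt = e^{-\lambda s}/\lambda$, we obtain
\begin{equation}\label{eq:deterministic}
J = \int_0^\infty \|\Phi(t) Z^{1/2}\|_{\tilde{Q}}^2\,dt,
\end{equation}
where $\Phi(t) = e^{(\tilde{A} + \alpha I)t}$ and
\begin{equation}\label{eq:Z}
Z = \tilde{\ve{\mu}}_0\tilde{\ve{\mu}}_0^\top + \tfrac{1}{\lambda}\diag(V_\alpha, KWK^\top).
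\end{equation}

\emph{The columns.} Let $\xi$ and $\zeta$ be the upper and lower blocks of $\Phi Z^{1/2}$. From $\dot{\Phi} = (\tilde{A} + \alpha I)\Phi$ we get
\begin{equation*}
\dot{\xi} = A_\alpha\xi + B(-F\zeta), \qquad \xi(0)\xi(0)^\top = \Sigma_0 + \tfrac{1}{\lambda}V.
\end{equation*}
The integrand of~\eqref{eq:deterministic} is $\|\xi\|_Q^2 + \|F\zeta\|_R^2$, so~\eqref{eq:square} gives
\begin{equation}\label{eq:columns}
J = \tr\left(X_\alpha(\Sigma_0 + \tfrac{1}{\lambda}V)\right) + \int_0^\infty \|GZ^{1/2}\|^2\,dt,
\end{equation}
where
\begin{equation*}
G = \begin{bmatrix} G_1 & G_2 \end{bmatrix} = R^{1/2}\begin{bmatrix} F_\alpha & -F \end{bmatrix}\Phi.
\end{equation*}

\emph{The rows.} From $\dot{\Phi} = \Phi(\tilde{A} + \alpha I)$ we get
\begin{equation*}
\dot{G}_1^\top = A_\alpha^\top G_1^\top + C^\top(G_2K)^\top, \qquad G_1(0) = R^{1/2}F_\alpha.
\end{equation*}
By~\eqref{eq:Z}, the integrand of~\eqref{eq:columns} is
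\begin{equation*}
\|G\tilde{\ve{\mu}}_0\|^2 + \tfrac{1}{\lambda}\left(\|G_1^\top\|_{V_\alpha}^2 + \|(G_2K)^\top\|_W^2\right).
\end{equation*}
The bracket is the running cost of the dual regulator, with state $G_1^\top$ and input $(G_2K)^\top$. Apply~\eqref{eq:square} to it. The initial term is $\tr(E_\alpha F_\alpha^\top RF_\alpha)$, so with $J^*$ as in~\eqref{eq:J1},
\begin{multline}\label{eq:gap}
J = J^* + \int_0^\infty \|G_1\ve{\mu}_0 + G_2\ve{z}_0\|^2\,dt \\
+ \frac{1}{\lambda}\int_0^\infty \|(G_1K_\alpha + G_2K)^\top\|_W^2\,dt.
\end{multline}
Hence $J \geq J^*$ for every controller~\eqref{eq:controller}.

\emph{Equality.} The proposed controller has $F = F_\alpha$, $K = K_\alpha$, $\ve{z}_0 = \ve{\mu}_0$ and $A_c = A - BF - KC$. For it,
\begin{equation*}
\begin{bmatrix} I & -I \end{bmatrix}\tilde{A} = (A - KC)\begin{bmatrix} I & -I \end{bmatrix},
\end{equation*}
so $G_1 = -G_2 = R^{1/2}F_\alpha e^{(A_\alpha - K_\alpha C)t}$. Both integrands in~\eqref{eq:gap} vanish, and $J = J^*$.

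To obtain~\eqref{eq:J2}, multiply~\eqref{eq:X} by $E_\alpha$ and~\eqref{eq:E} by $X_\alpha$, and subtract the traces. The terms with $A_\alpha$ cancel, leaving
\begin{equation*}
\tr(X_\alpha V_\alpha + E_\alpha F_\alpha^\top RF_\alpha) = \tr(X_\alpha K_\alpha WK_\alpha^\top + E_\alpha Q).
\end{equation*}
Then substitute $V_\alpha = V + \lambda(\Sigma_0 - \ve{\mu}_0\ve{\mu}_0^\top)$.

(b) Here $e^{2\alpha t} \geq 1$, so Theorem~\ref{th:moment} gives
\begin{equation*}
\frac{dJ(T)}{dT} \geq \int_0^T \|e^{\tilde{A}s}\tilde{V}^{1/2}\|_{\tilde{Q}}^2\,ds.
\end{equation*}
The right side is nondecreasing in $T$. Thus $J(T) \to \infty$ unless the integrand is identically zero, which says that the noise affects neither $Q\ve{x}$ nor $\ve{u}$. In that case the upper and lower blocks $\xi$ and $\zeta$ of $e^{\tilde{A}t}\tilde{V}$ satisfy $Q\xi = 0$ and $F\zeta = 0$. Then $\dot{\xi} = A\xi$ with $\xi(0) = [\,V \;\; 0\,]$, so $Qe^{At}V = 0$.
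\end{pf}

Identity~\eqref{eq:gap} also determines the optimal input uniquely. Run the observer~\eqref{eq:observer} alongside any controller~\eqref{eq:controller}, and put $\ve{\nu} = \ve{y} - C\hat{\ve{x}} - D\ve{u}$. The pair $(\hat{\ve{x}},\ve{z})$ starts at $\tilde{\ve{\mu}}_0$, has system matrix $\tilde{A}$ and is driven by $(K_\alpha\ve{\nu},K\ve{\nu})$. Up to the factor $e^{\alpha t}$, the functions $G_1\ve{\mu}_0 + G_2\ve{z}_0$ and $G_1K_\alpha + G_2K$ are therefore the free response and the impulse response of $R^{1/2}(\ve{u} + F_\alpha\hat{\ve{x}})$. So every minimizer in the class~\eqref{eq:controller} produces $\ve{u} = -F_\alpha\hat{\ve{x}}$.

Theorem~\ref{th:main} is more explicit than the statement in~\cite{BS} on three points.

\emph{The Riccati solutions.} The original does not say which solutions are meant. If $(A_\alpha,Q)$ is detectable and $(A_\alpha,V_\alpha)$ is stabilizable, the positive semidefinite solutions are unique and stabilizing~\cite[Chapter~10]{TSH}, so there is no ambiguity. Taking the smallest ones makes these extra assumptions unnecessary.

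One may instead take the stabilizing solutions, whenever both exist, and minimize over the controllers for which $\tilde{A} + \alpha I$ is Hurwitz. The same proof covers this reading. Indeed, $\xi$ and $G_1$ then tend to zero, so~\eqref{eq:square} follows at once from~\eqref{eq:finite} for these solutions too. The proposed controller is admissible, because in the coordinates $(\ve{x},\ve{x} - \hat{\ve{x}})$ its matrix $\tilde{A} + \alpha I$ is block triangular with diagonal blocks $A_\alpha - BF_\alpha$ and $A_\alpha - K_\alpha C$.

\emph{The exception for $\alpha \geq 0$.} The original asserts divergence without the exception in part~(b), but the exception is needed. For $\alpha = 0$, $A = -I$ and $Q = 0$, the hypotheses hold and~\eqref{eq:X} gives $X_\alpha = 0$. The resulting input is zero, and so is $J(T)$.

\emph{The class of controllers.} The original speaks of the optimal control law, while its proof compares constant gains. Optimality does not extend to time-varying controllers. Consider the scalar problem with $\alpha = -\frac{1}{2}$ and
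\begin{gather*}
A = D = V = \mu_0 = 0, \qquad Q = \Sigma_0 = 2,\\
B = C = R = W = 1.
\end{gather*}
Here $X_\alpha = E_\alpha = F_\alpha = K_\alpha = 1$ and $J^* = 3$. Keep $u = -\hat{x}$, but replace $K_\alpha$ in~\eqref{eq:observer} by the Kalman--Bucy gain $p(t) = 2/(1+2t)$. The variance of $x + u = x - \hat{x}$ is then also $p(t)$. Since
\begin{equation*}
e^{-t}(2x^2 + u^2) + \tfrac{d}{dt}(e^{-t}x^2) = e^{-t}(x+u)^2,
\end{equation*}
we have $J \leq 2 + c$, where $c = \int_0^\infty e^{-t}p\,dt$. Moreover, $\dot{p} = -p^2 < 1 - 2p$ for $t \neq \frac{1}{2}$. Integrating this against $e^{-t}$ gives $c - 2 < 1 - 2c$. Hence $c < 1$ and $J < J^*$.

The same example shows why optimizing one constant gain at a time is not enough. An observer-based controller with $F = 0$ or $K = 0$ produces $u = 0$ and has cost $4$. At $F = K = 0$ each gain is thus optimal given the other, yet the minimum is $3$. Nor is $J$ jointly convex in $(F,K)$, since a convex function on the plane that is constant on both axes is constant.

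\section{Conclusions and recommendations}

For $\alpha < 0$, with $(A_\alpha,B)$ stabilizable and $(A_\alpha,C)$ detectable, the gains of Bijl and Sch\"on are globally optimal among the time-invariant controllers~\eqref{eq:controller}. The proof consists of two applications of the regulator identity~\eqref{eq:square}, and it also gives the exact excess cost~\eqref{eq:gap} of every other such controller.

Only second moments enter the argument, so the initial state need not be Gaussian. Natural next cases for the same method, which we have not treated, are correlated noises and discrete time.

\begin{thebibliography}{99}

\bibitem{AM}
B.~D.~O. Anderson and J.~B. Moore.
Linear system optimisation with prescribed degree of stability.
\emph{Proceedings of the IEE}, 116:2083--2087, 1969.

\bibitem{BS}
H.~Bijl and T.~B. Sch\"on.
Optimal controller/observer gains of discounted-cost LQG systems.
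arXiv:1706.01042, 2017.

\bibitem{BWSV}
H.~Bijl, J.-W. van Wingerden, T.~B. Sch\"on, and M.~Verhaegen.
Mean and variance of the LQG cost function.
\emph{Automatica}, 67:216--223, 2016.

\bibitem{DGKF}
J.~C. Doyle, K.~Glover, P.~P. Khargonekar, and B.~A. Francis.
State-space solutions to standard $H_2$ and $H_\infty$ control problems.
\emph{IEEE Transactions on Automatic Control}, 34(8):831--847, 1989.

\bibitem{Duan22}
J.~Duan, W.~Cao, Y.~Zheng, and L.~Zhao.
On the optimization landscape of dynamic output feedback linear quadratic control.
arXiv:2201.09598, 2022.

\bibitem{Duan26}
J.~Duan, J.~Li, Y.~Ma, L.~Tang, G.~Li, L.~Zhang, S.~E. Li, and L.~Zhao.
On the optimization landscape of observer-based dynamic linear quadratic control.
arXiv:2604.10635, 2026.

\bibitem{GL}
T.~T. Georgiou and A.~Lindquist.
The separation principle in stochastic control, redux.
arXiv:1103.3005, 2011.

\bibitem{Kalman}
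R.~E. Kalman.
Contributions to the theory of optimal control.
\emph{Bolet\'in de la Sociedad Matem\'atica Mexicana}, 5:102--119, 1960.

\bibitem{KB}
R.~E. Kalman and R.~S. Bucy.
New results in linear filtering and prediction theory.
\emph{Journal of Basic Engineering}, 83:95--108, 1961.

\bibitem{KS}
H.~Kwakernaak and R.~Sivan.
\emph{Linear Optimal Control Systems}.
Wiley Interscience, 1972.

\bibitem{TSH}
H.~L. Trentelman, A.~A. Stoorvogel, and M.~Hautus.
\emph{Control Theory for Linear Systems}.
Springer, 2001.

\bibitem{WMD}
Y.-S. Wang, N.~Matni, and J.~C. Doyle.
A system-level approach to controller synthesis.
\emph{IEEE Transactions on Automatic Control}, 64(10):4079--4093, 2019.

\bibitem{ZT}
Y.~Zheng and Y.~Tang.
No spurious local minima in full-order linear quadratic Gaussian control.
arXiv:2609.32875, 2026.

\bibitem{ZTL}
Y.~Zheng, Y.~Tang, and N.~Li.
Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control.
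arXiv:2102.04393, 2021.

\end{thebibliography}

\end{document}
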